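# Adaptation of a Single SVM Classifier Using a Critical Sobolev Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support Vector Machines (SVM) are usually made adaptive by training many of them and then selecting or aggregating. We show that one SVM is enough. In dimension $d$ we take the kernel of the Sobolev space of smoothness $d/4$, mollified at the spacing of the sample, and the regularization parameter $(\log^3 n/n)^{1/2}$. The ordinary hinge loss minimization then chooses its own bandwidth at every point. For class densities bounded above and below, it agrees with the Bayes rule wherever the signal is detectable, up to a logarithm, on a ball of any radius. It therefore attains the minimax rates, up to logarithms, simultaneously over Hölder classes of exponent at most one and over Besov classes of Bayes rules.

We also prove two converses. No other Sobolev smoothness has this pointwise property, whatever the sequence of regularization parameters. No rule that is linear in the labels can adapt even to two Hölder exponents.

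**Keywords:** classification, support vector machines, adaptation, learning rates, obstacle problem

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with unknown law $P$ on $\mathbb T\times\{-1,1\}$. Here $\mathbb T=\mathbb R^d/\mathbb Z^d$ is the unit cube with opposite faces identified. Write $P(X\in dx,Y=\pm1)=p_\pm(x)dx$, $\eta(x)=\mathbb P(Y=1|X=x)$ and
$$w=p_+-p_-=(2\eta-1)(p_++p_-).$$
The *Bayes rule* is $f^*=\operatorname{sign}(2\eta-1)$, with $\operatorname{sign}(0)=1$. A real function $f$ classifies through its sign, and its *excess risk* is
$$R(f,f^*)=\int |w|\,\mathbb 1_{\{\operatorname{sign}f\neq f^*\}}.$$
Given a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, the SVM without offset is
$$\hat f_n=\arg\min_{f\in\mathcal H_K}\Big(\frac1n\sum_{i=1}^n(1-Y_if(X_i))_++\alpha_n\|f\|_K^2\Big).\tag{1}$$

Learning rates for (1) were obtained by Steinwart and Scovel (2007) for Gaussian kernels, and by Loustau (2008) for kernels whose RKHS is a Sobolev space. In both cases the right $\alpha_n$ depends on the regularity of $P$ and on its margin parameter, which are unknown. Loustau sought a classifier free of tuning parameters. Following Lecué (2007), he obtained one by aggregating a grid of SVMs on held-out data.

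The other adaptive results that we know follow one of two routes. Some select among many fits by validation (Steinwart and Christmann, 2008; Hamm and Steinwart, 2021), possibly cell by cell (Blaschzyk and Steinwart, 2022). Others give up the squared Hilbert norm (Tarigan and van de Geer, 2006; Blanchard et al., 2008). The usual intuition is that $\alpha_n$ acts as a bandwidth, and that one bandwidth cannot suit two regularities.

Outside kernel methods, some procedures do better and choose a bandwidth at each point. Examples are the method of Lepski et al. (1997), the dyadic trees of Scott and Nowak (2006) and the adaptive nearest neighbor rule of Balsubramani et al. (2019). All of them compare scales explicitly. For the hinge loss, pointwise statements are hard to get even with ideal tuning. Cabannes and Vigogna (2023) point out that the usual sup-norm arguments do not readily extend to it.

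We show that, for one particular Sobolev smoothness, minimization (1) makes this local choice by itself. The smoothness is $d/4$, half the value above which a Sobolev space is a RKHS. The proof does not bound the excess hinge risk of $\hat f_n$. It treats (1) as a two-obstacle problem for the operator $(-\Delta)^{d/4}$, with obstacles perturbed by the sampling noise. For $d\le4$ this operator has a maximum principle and the argument is short. For $d>4$ it has none, and most of our work is a regularity theory that replaces it.

Section 2 defines the classifier and gives its performances. Section 3 shows that other Sobolev exponents and linear rules fail. Section 4 concludes, and Section 5 contains the proofs.

## 2. Statistical Performances

### 2.1 The Critical Sobolev Kernel

We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^d$. Fix a smooth even probability density $\psi$, supported in the unit ball, with Fourier transform $\mathcal F\psi\geq0$. The convolution square of a smooth even bump will do. Put $\psi_\tau=\tau^{-d}\psi(\cdot/\tau)$. For $r>0$ let
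$$A=(-\Delta)^{r/2},\qquad \mathcal L=1+A,\qquad Sf=\psi_\varepsilon*f,\qquad \varepsilon=(\log^2n/n)^{1/d}.$$
Then $\|f\|_{\mathcal L}^2=\int_{\mathbb T}f\mathcal Lf$ is a squared Sobolev norm of smoothness $r/2$. The *Sobolev kernel with exponent $r$* is the kernel of $\mathcal L^{-1}S$:
$$K_r(x-y)=\sum_{k\in2\pi\mathbb Z^d}\frac{\mathcal F\psi(\varepsilon k)}{1+|k|^r}\,e^{ik\cdot(x-y)} .$$
For $r>d$ one may take $\varepsilon=0$, which gives a periodic Sobolev smooth kernel in the sense of Loustau (2008). For $r\le d$ the mollifier keeps the kernel finite on the diagonal.

The *critical SVM* is the solution of (1) with
$$K=K_{d/2},\qquad \alpha_n=(\log^3n/n)^{1/2}.\tag{2}$$
It depends only on $n$, $d$ and the fixed function $\psi$.

**Remark 1 (WHY THIS EXPONENT)** Here is the heuristic. A bump of unit height and radius $\ell$ costs about $\alpha_n\ell^{d-r}$ in (1). It gains $t\ell^d$ from a signal $w\approx t$, and about $(\ell^d/n)^{1/2}$ from noise. Cost and noise are proportional at all scales exactly when $r=d/2$. The Hilbert norm then imitates the spatially adaptive penalty of Scott and Nowak (2006). The hinge loss is what fixes the height of the bump.

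### 2.2 Pointwise Efficiency

Our main result holds in every dimension, under the assumption
$$0<c_0\le p_\pm\le C_0 .\tag{3}$$
We write $|N|$ for the Lebesgue measure of a set $N$.

**Theorem 2** *Suppose (3) holds and let $\Lambda\ge1$. There exist $T$ and $n_0$, depending only on $d,\psi,c_0,C_0,\Lambda$, such that for $n\geq n_0$ the critical SVM has the following property with probability at least $1-\exp(-\log^{3/2}n)$.*

*Let $x\in\mathbb T$, $\sigma\in\{-1,1\}$, $t>0$ and $0<\ell\le1/2$ be arbitrary, with*
$$n\,t^2\ell^d\ge T\log^3n.\tag{4}$$
*Suppose that $|w|\le\Lambda t$ on $B(x,\ell)$, and that $\sigma w\ge t$ on this ball outside a set $N$ with $nt^2|N|\le T^{-1}\log^3n$. Then $\sigma\hat f_n(x)>0$.*

**Remark 3 (OPTIMALITY)** Take a uniform marginal and $w=t\le1/2$ on a ball of radius $\ell$. If $nt^2\ell^d\le1$, reversing the sign of $w$ on the ball changes the law of the sample by a bounded Kullback divergence. So (4) is necessary for any method, up to the logarithm. The pair $(t,\ell)$ may vary from point to point, and the algorithm is never told it. This is the kind of guarantee that Balsubramani et al. (2019) obtain, under weaker conditions, by testing all neighborhood sizes.

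**Remark 4 (ASSUMPTIONS)** If only $p_++p_-$ is bounded below, flipping each training label with probability $1/4$ enforces (3) and halves $w$. A non-periodic problem on $[0,1/2]^d$ becomes periodic, with the same Hölder regularity of $\eta$, when the coordinates of each input are given independent random signs.

More can be said when $A$ has a maximum principle. This is the case for $d\le4$. It is also the case in every dimension for the following *dyadic version* of the kernel. Let $\Pi_j$ average over the dyadic cubes of side $2^{-j}$, and let $J$ be the least integer with $2^{-J}\le\varepsilon$. Replace $S$ by $\Pi_J$ and $A$ by $\sum_{j=0}^{J-1}2^{jd/2}(1-\Pi_j)$, and again use the kernel of $\mathcal L^{-1}S$.

For $|f|\le1$, let $R_l(f,f^*)=\int|w||f-f^*|$ denote the excess hinge risk.

**Theorem 5** *Suppose only that $p_\pm\le C_0$. Consider the critical SVM with $d\le4$, or its dyadic version with any $d$. There exist $T$ and $n_0$, depending only on $d,\psi,C_0$, such that for $n\ge n_0$, with probability at least $1-\exp(-\log^{3/2}n)$:*

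1. *$\sigma\hat f_n(x)>0$ whenever $\sigma w\geq t>0$ on a ball $B(x,\ell)$ with $\ell\le 1/2$ satisfying (4).*
2. *For every $f$ with $|f|\le1$,*
$$R(\hat f_n,f^*)\le4R_l(Sf,f^*)+2\alpha_n\|f\|_{\mathcal L}^2.\tag{5}$$

The oracle inequality (5) has no residual estimation term.

### 2.3 Learning Rates

We say that $P$ has *margin parameter* $q\geq0$ if $\mathbb P(0<|2\eta(X)-1|\le t)\le c_1t^q$ for all $t>0$. For $0<s\le1/2$, we write $f^*\in\mathcal B^2_{s,\infty}(L)$ if $\|f^*(\cdot+z)-f^*\|_2\le L|z|^s$ for all $z$. The case $s=1/2$ describes sets of finite perimeter.

**Corollary 6** *For $n\geq 2$ the critical SVM satisfies*
$$\mathbb ER(\hat f_n,f^*)\le C\Big(\frac{\log^3n}{n}\Big)^{\gamma}$$
*in each of the following cases, with $C$ depending only on $d$, $\psi$ and the constants in the assumptions.*

1. *Assumption (3) holds, $|\eta(x)-\eta(y)|\le L|x-y|^\beta$ with $0<\beta\le1$, and $P$ has margin parameter $q$. Then $\gamma=\beta(q+1)/(2\beta+d)$.*
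2. *Assumption (3) holds, $|w|\ge t_0>0$ and $f^*\in\mathcal B^2_{s,\infty}(L)$. Then $\gamma=2s/d$.*
3. *The kernel is one of those in Theorem 5, $p_\pm\le C_0$, and $f^*\in\mathcal B^2_{s,\infty}(L)$ with $s<d/4$. Then $\gamma=2s/d$.*

*Suppose $L,c_1,C_0$ are large enough, $c_0,t_0$ are small enough, and $\beta q\le1$ in case 1. Then the minimax risk over each class is at least $cn^{-\gamma}$.*

**Remark 7 (COMPARISON WITH LOUSTAU, 2008)** For $f^*\in\mathcal B^2_{s,\infty}$, the exponent proved there for the aggregate is at most $rs/(dr+s(r-d))$, where $r>d$. This is below $s/d$. The exponent $2s/d$ is more than twice as large, and it comes from a single fit. For a Bayes rule with finitely many jumps on the line, case 2 gives the rate $\log^3n/n$, where the earlier bound is slower than $n^{-1/2}$.

**Remark 8 (COMPARISON WITH GAUSSIAN KERNELS)** The exponent in case 1 is that of Audibert and Tsybakov (2007) for plug-in rules with known $\beta$. The oracle inequalities for Gaussian SVMs, with two validated parameters, give $\beta(q+1)/(\beta(q+2)+d)$ (Steinwart and Christmann, 2008, Chapter 8; Hamm and Steinwart, 2021). That exponent is smaller for $q>0$, but it requires no lower bound on the density.

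## 3. Other Exponents and Linear Rules

Let $\mathcal U$ be the set of distributions with uniform marginal and $|w|\le1/2$. Call a sequence of classifiers *$\kappa$-adaptive* if the following holds with probability tending to one, uniformly over $\mathcal U$: we have $\sigma\hat f_n(x)>0$ whenever $w=\sigma t$ on a ball $B(x,\ell)$ with $t>0$, $\ell\le1/2$ and $nt^2\ell^d\ge n^\kappa$.

By Theorem 2, the critical SVM is $\kappa$-adaptive for every $\kappa>0$. This characterizes its exponent.

**Theorem 9** *Let $r\ne d/2$. There exists $\kappa>0$ such that, for every deterministic sequence $\alpha_n>0$, the SVM with kernel $K_r$ is not $\kappa$-adaptive. For $r>d$ this also holds with $\varepsilon=0$.*

Call a classifier *linear* if $\hat f_n(x)=\sum_iW_i(x;X_1,\dots,X_n)Y_i$. This covers Parzen windows, weighted nearest neighbors and regularized least squares with any kernel, as long as their parameters are chosen without the labels. Let $\mathcal U_\beta$ be the set of $P\in\mathcal U$ with $|\eta(x)-\eta(y)|\le|x-y|^\beta$.

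**Theorem 10** *Let $0<\beta_1<\beta_2\le1$. There exists $\kappa>0$ such that, for $n$ large, every linear classifier satisfies*
$$\max_{i=1,2}\ n^{\beta_i/(2\beta_i+d)}\sup_{P\in\mathcal U_{\beta_i}}\mathbb ER(\hat f_n,f^*)\ge n^\kappa.$$

For the critical SVM the left side is $O(\log n)$. So replacing the hinge loss in (1) by the square loss destroys adaptation, and no choice of kernel restores it.

## 4. Conclusion

With the hinge loss, one fixed quadratic penalty can adapt to the regularity and to the margin, separately at each point. Among Sobolev penalties this happens at smoothness $d/4$ and at no other. The algorithm is the usual quadratic program, solved once on the whole sample.

Our results are asymptotic, and we have not optimized the constants or the logarithms. They cover Hölder exponents up to one. We do not know whether Theorem 5 holds for the translation invariant kernel when $d>4$.

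## 5. Proofs

Constants $c,C>0$ may change from line to line, and $n$ is taken large enough. We write $\hat f=\hat f_n$, $\alpha=\alpha_n$ and $B_\tau=B(0,\tau)$. The optimality conditions of (1) are
$$\hat f=\frac1{2\alpha n}\sum_ia_iY_iK(\cdot,X_i),\qquad a_i\in[0,1],\qquad a_i=\begin{cases}1&\text{if }Y_i\hat f(X_i)<1,\\0&\text{if }Y_i\hat f(X_i)>1.\end{cases}\tag{6}$$

Let $\Delta_j$, $j\ge0$, be smooth Littlewood–Paley projections on $\mathbb T$. We use the standard fact that the convolution kernel of $\Delta_j\mathcal L^{-1}$ has $L^1$ norm at most $C2^{-jr}$. In particular $\|K_r\|_1\le C$.

In Sections 5.1 to 5.4, $r=d/2$ and $\alpha$ is given by (2). We put $h=\alpha^{1/r}$, so that $(\varepsilon/h)^d=1/\log n$.

### 5.1 Reduction to an Obstacle Problem

This subsection uses only $p_\pm\le C_0$. Define
$$\hat p_\pm=S\Big(\frac1n\sum_{Y_i=\pm1}\delta_{X_i}\Big),\qquad m_\pm=S\Big(\frac1n\sum_{Y_i=\pm1}(1-a_i)\delta_{X_i}\Big).$$
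Then $0\le m_\pm\le\hat p_\pm$, and (6) gives
$$2\alpha\mathcal L\hat f=\hat p_+-\hat p_--m_++m_-.\tag{7}$$
The sampling noise enters through
$$\zeta=\frac1{2\alpha}\mathcal L^{-1}(\hat p_+-\hat p_--Sw)=\frac1{2\alpha}\Big(\frac1n\sum_iY_iK(\cdot,X_i)-\mathbb E\,YK(\cdot,X)\Big).$$

**Lemma 11** *With probability at least $1-\exp(-\log^{3/2}n)$,*
$$\|\zeta\|_\infty+\|\hat p_+-Sp_+\|_\infty+\|\hat p_--Sp_-\|_\infty\le C(\log n)^{-1/4}.$$

**Proof** Since $2r=d$, the Fourier series gives
$$\|K\|_\infty\le C\varepsilon^{-d/2}=C\sqrt n/\log n,\qquad\int K(x,y)^2dy\le C\log n.\tag{8}$$
Let $\tau=2\log^{3/2}n$. By Bernstein's inequality, for fixed $x$ and with probability at least $1-6e^{-\tau}$,
$$|\zeta(x)|\le\frac C\alpha\Big(\sqrt{\frac{\tau\log n}n}+\frac{\tau}{\sqrt n\log n}\Big),\qquad|\hat p_\pm-Sp_\pm|(x)\le C\Big(\sqrt{\frac{\tau}{n\varepsilon^d}}+\frac\tau{n\varepsilon^d}\Big).$$
Both bounds are $O((\log n)^{-1/4})$. The three functions have Lipschitz constants at most $n^C$. A union bound over a grid of polynomial size concludes. ■

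Until the end of Section 5.3 we work on this event, and all arguments are deterministic.

Let $M=\max(1,\|\hat f\|_\infty)$ and $\rho_M=hM^{1/r}$. By (7), $\|\mathcal L\hat f\|_\infty\le C/\alpha$. Since $r\geq1/2$,
$$\|\Delta_j\hat f\|_\infty\le C\min(M,2^{-jr}/\alpha)\le CM(2^j\rho_M)^{-1/4}.$$
Summing over $j$ with the weights $\min(1,2^j|x-y|)$ gives
$$|\hat f(x)-\hat f(y)|\le CM(|x-y|/\rho_M)^{1/4}.\tag{9}$$
So $\hat f$ varies by at most $\delta'M$ over distances up to $\varepsilon$, where $\delta'=C(\varepsilon/h)^{1/4}\to0$. With (6), this yields
$$m_\pm=0\ \text{ on }\{\pm\hat f<1-\delta'M\},\qquad m_\pm=\hat p_\pm\ \text{ on }\{\pm\hat f>1+\delta'M\}.\tag{10}$$

Put $u=\hat f-\zeta$ and $\delta=\delta'M+\|\zeta\|_\infty$. Then
$$\begin{gathered}2\alpha\mathcal Lu=Sw-m_++m_-,\\ m_\pm=0\ \text{ on }\{\pm u<1-\delta\},\qquad m_\pm=\hat p_\pm\ \text{ on }\{\pm u>1+\delta\}.\end{gathered}\tag{11}$$
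Once $M$ is known to be bounded, $\delta\to0$ uniformly.

### 5.2 Proof of Theorem 2

We prove a local energy inequality, use it to bound $M$, and then show that small oscillations decay from one scale to the next. Caccioppoli inequalities and blow-up are classical tools of partial regularity (Giaquinta, 1983). We also use the argument behind the Evans–Vasilesco continuity principle (Landkof, 1972). It was applied to higher order problems with one obstacle by Caffarelli and Friedman (1979) and Danielli et al. (2023).

Let $\omega(y)=c(1+|y|)^{-d-r}$ be a probability density on $\mathbb R^d$. Write
$$\|g\|_\omega^2=\int g^2\omega,\qquad\langle g\rangle=\int g\,\omega,\qquad\operatorname{osc}g=\|g-\langle g\rangle\|_\omega .$$
A change of variables gives
$$\|g(\theta\,\cdot)\|_\omega\le\theta^{-d/2}\|g\|_\omega\qquad(0<\theta\le1).\tag{12}$$

We use three classical facts about $A$ on $\mathbb R^d$.

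1. Away from the origin, its convolution kernel is a multiple, possibly zero, of $|y|^{-d-r}$. Hence $|A\varphi|\le C_\varphi\omega$ for test functions $\varphi$, and $Av$ is a distribution for every $v\in L^1(\omega)$.
2. It has the fundamental solution $\Gamma(y)=c_d|y|^{r-d}$, with $c_d>0$.
3. It is elliptic: if $v\in L^1(\omega)$ and $Av=0$ on an open set, then $v$ is smooth there.

Set $m=r/2$, and let $H^m$ denote the Sobolev space on $\mathbb R^d$. For $j\ge0$ fix smooth cutoffs $0\le\chi_j\le1$, equal to one on $B_{4-2^{-j}}$ and supported in $B_{4-(3/4)2^{-j}}$, with derivatives of order $k$ bounded by $C_k2^{jk}$. In particular $\chi_0=1$ on $B_3$. In the next lemmas, periodic functions may have any period.

**Lemma 12** *Let $g$ be smooth and periodic. Suppose $gAg\le\Phi-\Psi$ on $B_4$, with $\Phi,\Psi\geq0$. Then*
$$\|\chi_0g\|_{H^m}^2+\int_{B_3}\Psi\le C\Big(\|g\|_\omega^2+\int_{B_4}\Phi\Big),$$
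*where $C$ depends only on $d$.*

**Proof** Let $\chi,\tilde\chi$ be cutoffs with $\tilde\chi=1$ near the support of $\chi$. Expanding $A(\chi\tilde\chi g)$ gives
$$\int\chi g\,A(\chi g)=\int\chi^2gAg-\int\chi^2g\,A\big((1-\tilde\chi)g\big)+\int\chi g\,[A,\chi](\tilde\chi g).\tag{13}$$
Take $(\chi,\tilde\chi)=(\chi_j,\chi_{j+1})$ and put $Z_j=\int\chi_jg\,(1+A)(\chi_jg)$.

The first term on the right of (13) is at most $\int_{B_4}\Phi-\int_{B_3}\Psi$. By fact 1, the second is at most $C2^{j(d+r)}\|g\|_\omega^2$ in absolute value.

For the third, let $m'=(r-1)_+/2<m$. We have
$$\big||\xi|^r-|\xi'|^r\big|\le C(1+|\xi-\xi'|)^{r+1}(1+|\xi|)^{m'}(1+|\xi'|)^{m'}.$$
By Young's convolution inequality on the Fourier side, $[A,\chi_j]$ maps $H^{m'}$ to $H^{-m'}$ with norm at most $C2^{Cj}$. Interpolate $H^{m'}$ between $L^2$ and $H^m$. For every $\tau\in(0,1/2]$, the third term is then at most
$$\tau(Z_j+Z_{j+1})+C_\tau2^{bj}\|g\|_\omega^2,$$
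where $b$ depends only on $d$.

Enlarge $b$ so that $b\ge d+r$ and $Z_j\le C_g2^{bj}$, which is possible because $g$ is smooth. We obtain
$$Z_j+\int_{B_3}\Psi\le2\tau Z_{j+1}+C_\tau2^{bj}\Big(\|g\|_\omega^2+\int_{B_4}\Phi\Big).$$
Take $2\tau=2^{-b-1}$ and iterate from $j=0$. The remainder $(2\tau)^jZ_j$ tends to zero and the series converges. ■

**Lemma 13** *Under (3), $M\le C$.*

**Proof** By Lemma 11, $c_0/2\le\hat p_\pm\le2C_0$. Where $\pm\hat f>1+\delta'M$, relations (7) and (10) give $2\alpha\mathcal L\hat f=-\hat p_\mp$. Hence, everywhere,
$$\hat fA\hat f\le\hat f\mathcal L\hat f\le\alpha^{-1}\big(C(1+\delta'M)-c|\hat f|\big).$$
Let $\rho=D\rho_M$ with $D\ge1$, so that $\rho^r/\alpha=D^rM$. Put $I=\sup_x\int_{B_3}|\hat f(x+\rho y)|dy$. Covering $\mathbb R^d$ by balls of radius 3 with bounded overlap shows that $\|\hat f(x+\rho\,\cdot)\|_\omega^2\le CMI$ for all $x$. Lemma 12 gives
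$$cD^rMI\le CMI+CD^rM(1+\delta'M).$$
Fix $D$ large enough to absorb the first term on the right. Then $I\le C(1+\delta'M)$.

If $M>1$, applying (9) at a maximum point of $|\hat f|$ gives $I\ge cM$. Since $\delta'\to0$, the lemma follows. ■

The next lemma is the main step.

**Lemma 14** *For every $M_1\geq1$ there is $\epsilon_0\in(0,1/4)$ with the following property. Let $0<e\le\epsilon_0$, and let $g$ be smooth and periodic with $|g|\le M_1$, $\operatorname{osc}g\le e$ and $\langle g\rangle\le1/2$. Suppose that on $B_4$*
$$Ag=\mu-\mu'-W,\qquad\mu,\mu'\ge0,\qquad|W|\le\epsilon_0e,$$
*with $\mu=0$ on $\{g>0\}$ and $\mu'=0$ on $\{g<1\}$. If $\langle g\rangle<1/4$, suppose also that $\mu\ge1/\epsilon_0$ on $B_4\cap\{g<-\epsilon_0e\}$.*

*Then $\operatorname{osc}g(\theta\,\cdot)\le e/2$ for some $\theta\in[\epsilon_0,1/4]$.*

**Proof** Suppose not. Take counterexamples $g_k,e_k,\mu_k,\mu'_k,W_k$ with $\epsilon_0=1/k$, and let $b_k=\langle g_k\rangle$. Superscripts $\pm$ denote positive and negative parts.

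*Step 1: bounds.* The function $\tilde g=g_k-b_k^+$ has $\|\tilde g\|_\omega\le e_k+b_k^-$. On $B_4$ it satisfies
$$\tilde gA\tilde g\le e_k|\tilde g|-(b_k^++g_k^-)\mu_k-\mu_k'/2.$$
Lemma 12 gives
$$\|\chi_0\tilde g\|_{H^m}^2+\int_{B_3}\big((b_k^++g_k^-)\mu_k+\mu_k'\big)\le C(e_k+b_k^-)^2.\tag{14}$$
Suppose $b_k<1/4$. Then $g_k^-\mu_k\ge kg_k^--e_k$. Since $b_k^-\le M_1$, we get
$$|B_3|\,b_k^--Ce_k\le\int_{B_3}g_k^-\le\frac Ck(e_k+b_k^-).$$
Thus $b_k^-\le Ce_k$ and $\int_{B_3}g_k^-=o(e_k)$ in this case. In all cases, the right side of (14) is $O(e_k^2)$.

*Step 2: the limit.* Let $v_k=(g_k-b_k)/e_k$. Along a subsequence:

- $v_k\to v$ weakly in $L^2(\omega)$;
- $\chi_0v_k\to\chi_0v$ weakly in $H^m$, and strongly in $H^{m'}$ and $L^2$;
- $b_k/e_k\to\lambda\in(-\infty,+\infty]$.

By fact 1, $Av_k\to Av$ as distributions. Both $\mu'_k/e_k$ and $W_k/e_k$ tend to zero in $L^1(B_3)$. So, on $B_3$, $\nu:=Av=\lim\mu_k/e_k$ is a nonnegative measure. By facts 2 and 3,
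$$v=\Gamma*(\nu|_{B_1})+H\quad\text{on }B_1,\tag{15}$$
with $H$ smooth on $B_1$. We define $v$ at every point of $B_1$ by (15), which makes it lower semicontinuous.

We claim that $v$ is finite and continuous at $0$. If $\lambda=+\infty$, then (14) gives $\int_{B_3}\mu_k/e_k\le Ce_k/b_k\to0$. So $\nu=0$ and the claim holds. In Steps 3 and 4 we assume $\lambda<\infty$.

*Step 3: complementarity.* Now $b_k\to0$. By Step 1, $V=v+\lambda$, the limit of $V_k=g_k/e_k$, is nonnegative almost everywhere on $B_3$.

Take a cutoff $\chi$ supported in $B_2$ and equal to one on $B_1$. Since $g_k\mu_k\le0\le g_k\mu_k'$,
$$\limsup_k\int\chi^2V_kAV_k\le0.$$
Apply (13) to $V_k$ with $\tilde\chi=\chi_0$. Its left side is weakly lower semicontinuous in $H^m$. Its second term on the right converges by fact 1, and its third by strong convergence in $H^{m'}$. Therefore $\int\chi^2VAV\le0$, the integral being understood as the pairing of $H^m$ with $H^{-m}$.

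As $\tau\to0$, $\chi^2(\psi_\tau*V)\to\chi^2V$ in $H^m$. Hence
$$\lim_{\tau\to0}\int\chi^2(\psi_\tau*V)\,d\nu\le0,$$
and the integrand is nonnegative.

Moreover $\psi_\tau*V\to V$ at every point of $B_1$. Indeed $\psi_\tau*\Gamma\to\Gamma$ pointwise and $\psi_\tau*\Gamma\le C\Gamma$. One applies dominated convergence where the potential in (15) is finite, and Fatou's lemma where it is infinite.

It follows that $V\ge0$ everywhere on $B_1$ and, by Fatou's lemma, that $V=0$ $\nu$-almost everywhere there. The set $\{V>0\}\cap B_1$ is open, so $V=0$ on $B_1\cap\operatorname{supp}\nu$.

*Step 4: continuity.* The claim is clear if $0\notin\operatorname{supp}\nu$. Otherwise $V(0)=0$, so the potential in (15) is finite at $0$. Let $U_\tau=\Gamma*(\nu|_{B_\tau})$. Then $U_\tau(0)\to0$ as $\tau\to0$. Write $V=U_\tau+H_\tau$, where $H_\tau$ is continuous near $0$ and $H_\tau(0)=-U_\tau(0)$.

For $y$ near $0$, let $y'$ be a nearest point of $\operatorname{supp}\nu$. Then $|y'|\le2|y|$, and $|y'-z|\le2|y-z|$ for all $z\in\operatorname{supp}\nu$. Hence
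$$U_\tau(y)\le2^dU_\tau(y')=-2^dH_\tau(y').$$
So $\limsup_{y\to0}V(y)\le2^dU_\tau(0)$ for every small $\tau$. As $V\geq0$, the claim follows.

*Step 5: contradiction.* We have
$$\|v_k(\theta\,\cdot)-v(0)\|_\omega^2=\int|v_k(z)-v(0)|^2\,\theta^{-d}\omega(z/\theta)\,dz.$$
The part over $|z|\ge1$ is at most $C\theta^r(1+v(0)^2)$. As $k\to\infty$, the part over $B_1$ converges to the same integral with $v$ in place of $v_k$. That integral tends to zero with $\theta$, because $v\in L^2(B_1)$ is continuous at $0$.

For a fixed small $\theta$ and all large $k$ we get $\operatorname{osc}g_k(\theta\,\cdot)\le e_k/2$. This contradicts the choice of $g_k$. ■

**Proof (of Theorem 2)** By symmetry take $\sigma=1$. Constants may now depend on $\Lambda$. Put
$$g=1-\delta-u,\qquad\mu=\frac{m_+}{2\alpha},\qquad\mu'=\frac{m_-}{2\alpha},\qquad W=\frac{Sw}{2\alpha}-u.$$
By Lemma 13, $\delta\to0$ and $|u|,|g|\le M_1$ for a constant $M_1$. By (11), $Ag=\mu-\mu'-W$, and
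$$\mu=0\text{ on }\{g>0\},\qquad\mu'=0\text{ on }\{g<1\},\qquad\mu=\frac{\hat p_+}{2\alpha}\ge\frac{c_0}{4\alpha}\text{ on }\{g<-2\delta\}.\tag{16}$$
The proof of (9) applies to $u$ and gives
$$|g(y)-g(z)|\le C(|y-z|/h)^{1/4}.\tag{17}$$

Let $\rho_*=(\alpha/t)^{1/r}$ and write $g_\rho(y)=g(x+\rho y)$. The hypotheses read $\ell^d\ge T\rho_*^d$ and $|N|\le\rho_*^d/T$. For $T$ large, $N$ does not fill the ball. So $t\le C_0$, $\rho_*\geq ch$ and $\varepsilon\le\ell/2$. Also $\rho_*^{-r}\ge\sqrt T\ge4M_1$. On $B(x,\ell/2)$ we therefore have
$$|W|\le\Lambda\rho_*^{-r},\qquad W\ge\rho_*^{-r}\big(1/4-\Lambda S\mathbb 1_N\big).\tag{18}$$

*Step 1: $g$ is small on average at scale $\rho_*$.* On $B(x,\ell/2)$ there are three cases.

- Where $g>0$, we have $gAg\le-gW$.
- Where $-2\delta\le g\le0$, we have $gAg\le2\delta|W|$.
- Where $g<-2\delta$, Lemma 11 and $p_-\ge c_0$ give $Ag=(\hat p_+-Sw)/(2\alpha)+u\ge c_0/(4\alpha)\ge c\rho_*^{-r}$.

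With (18), these give
$$gAg\le\rho_*^{-r}\big(C\delta+CS\mathbb 1_N-c|g|\big)\quad\text{on }B(x,\ell/2).$$

Let $G=g_{D\rho_*}$ with $D\ge1$, and $I_j=\sup_{|z|\le2^j}\int_{B(z,3)}|G|$. Since $G$ is bounded, for $|z|\le2^j$ we have
$$\|G(z+\cdot)\|_\omega^2\le C(I_{j+1}+2^{-jr}).$$
As long as $2^j+4\le T^{1/d}/(2D)$, Lemma 12 applied to $G(z+\cdot)$ yields
$$I_j\le CD^{-r}(I_{j+1}+2^{-jr})+C(\delta+1/T),$$
with constants independent of $D$. Fix $D$ so that $CD^{-r}\le1/2$. Given $j$, take $T$ large enough to iterate from $j$ to $2j$. As $I_{2j}\le C$,
$$\|G\|_\omega^2\le C(I_j+2^{-jr})\le C(2^{-j}+2^{-jr}+\delta+1/T).$$
Combining this with (12), for any fixed $e>0$ and $\vartheta\in(0,1]$ we have
$$\|g_{\vartheta\rho_*}\|_\omega\le e\quad\text{for $T$ and $n$ large enough.}\tag{19}$$

*Step 2: choice of constants.* Take $\epsilon_0$ from Lemma 14, and $D_1$ with $D_1^rc_0/4\geq1/\epsilon_0$. By (17) there is a constant $e_*>0$ such that
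$$\rho\le D_1h\ \text{ and }\ \operatorname{osc}g_\rho\le e_*\quad\Longrightarrow\quad|g(x)-\langle g_\rho\rangle|\le1/4.\tag{20}$$
Put $e=\min(e_*,\epsilon_0,\epsilon_0^{d/2}/8)$, and choose $\vartheta$ with $\Lambda\vartheta^r\le\epsilon_0e$. Then choose $T$ and $n_0$ so that (19) holds, $4\rho_*\le\ell/2$ and $2\delta\le\epsilon_0e$.

*Step 3: descent to scale $h$.* Start from $\rho_0=\vartheta\rho_*$ and $e_0=e$. We construct $\rho_j\le4^{-j}\rho_0$ and $e_j\in[2^{-j}e,e]$ such that
$$\operatorname{osc}g_{\rho_j}\le e_j,\qquad\langle g_{\rho_j}\rangle\le1/2,\qquad e_j=e\ \text{ if }\langle g_{\rho_j}\rangle<1/4.$$
For $j=0$ this follows from (19), which also gives $\langle g_{\rho_0}\rangle<1/4$.

Suppose it holds at $j$ and $\rho_j\ge D_1h$. Rescaling multiplies $\mu,\mu',W$ by $\rho_j^r$. By (18) and $r\geq1/2$, on $B(x,4\rho_j)$,
$$\rho_j^r|W|\le2^{-j}\epsilon_0e\le\epsilon_0e_j.$$
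By (16), $\rho_j^r\mu\ge1/\epsilon_0$ on $\{g<-\epsilon_0e\}$. So Lemma 14 applies to $g_{\rho_j}$ and $e_j$. It provides $\rho_{j+1}\in[\epsilon_0\rho_j,\rho_j/4]$ with $\operatorname{osc}g_{\rho_{j+1}}\le e_j/2$. Set $e_{j+1}=e$ if $\langle g_{\rho_{j+1}}\rangle<1/4$, and $e_{j+1}=e_j/2$ otherwise.

It remains to bound the new mean. By (12), $|\langle g_{\rho_{i+1}}\rangle-\langle g_{\rho_i}\rangle|\le\epsilon_0^{-d/2}e_i$ for $i\le j$. After the last index at which the mean is below $1/4$, the numbers $e_i$ halve at each step. Hence
$$\langle g_{\rho_{j+1}}\rangle\le1/4+2\epsilon_0^{-d/2}e\le1/2,$$
which completes the induction.

Stop at the first $j\geq0$ with $\rho_j<D_1h$. Then (20) gives $g(x)\le3/4$, and so
$$\hat f(x)=1-\delta-g(x)+\zeta(x)\ge1/4-2\delta>0.\qquad■$$

### 5.3 Proof of Theorem 5

Let $d\le4$. Then either $A=-\Delta$, or $Af(x)=c\ \mathrm{p.v.}\!\int(f(x)-f(y))|x-y|^{-d-r}dy$ with $c>0$. This has two consequences.

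(a) $Af\geq0$ at a global maximum of $f$.

(b) $\int\Theta(f)\mathcal Lf\ge\|\Theta(f)\|_{\mathcal L}^2$ for every nondecreasing 1-Lipschitz $\Theta$ with $\Theta(0)=0$.

If $\max\hat f>1+\delta'M$, then (7) and (10) give $\mathcal L\hat f\le0$ at the maximum, which contradicts (a). The minimum is treated in the same way. Hence $M\le1+\delta'M$. It follows that $\delta\to0$ and $|u|\le1+\delta$. We may assume $\delta\le1/4$.

*Part 1.* Take $\sigma=1$. As $t\le C_0$, condition (4) gives $\ell\ge ch\ge2\varepsilon$. So $Sw\geq t$ on $B(x,\ell/2)$. Let $\phi$ be a smooth periodic bump supported in this ball, with $0\le\phi\le1=\phi(x)$ and $|A\phi|\le C\ell^{-r}$.

Suppose $u(x)<1-\delta$. Then $u-3\phi$ attains its minimum at some $z\in B(x,\ell/2)$, and $u(z)\le u(x)$. Thus $m_+(z)=0$. By (11) and (a),
$$\frac t{2\alpha}-2\le Au(z)\le3A\phi(z)\le C\ell^{-r}.$$
But (4) says that $t\ell^r\ge\sqrt T\alpha$, which is a contradiction for $T$ large. So $\hat f(x)\ge1-2\delta>0$.

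*Part 2.* Assume $\|f\|_{\mathcal L}<\infty$. Let $\varphi=\Theta(u-f)$, where $\Theta(z)=\operatorname{sign}(z)(|z|-1/2)_+$. By (11), $\pm\varphi\ge0$ wherever $m_\pm>0$. Testing (11) against $\varphi$ and using (b),
$$\int w\,S\varphi\ge2\alpha\int\varphi\mathcal Lu\ge2\alpha\big(\|\varphi\|_{\mathcal L}^2-\|f\|_{\mathcal L}\|\varphi\|_{\mathcal L}\big)\ge-\frac\alpha2\|f\|_{\mathcal L}^2.$$

For $\sigma=\pm1$ we have $\sigma\varphi\le1-\sigma f$ everywhere, and $\sigma\varphi\le3/4-\sigma f$ where $\sigma u\le1/4$. If $\sigma\hat f(x)\le0$, then $\sigma u\le\delta$ on $B(x,\varepsilon)$. Therefore
$$f^*S\varphi\le1-f^*Sf-\tfrac14\mathbb 1_{\{f^*\hat f\le0\}}.$$
Multiplying by $|w|$ and integrating gives $\int wS\varphi\le R_l(Sf,f^*)-R(\hat f,f^*)/4$. This proves (5).

*The dyadic version.* Here $Af(x)=\int(f(x)-f(y))k(x,y)dy$ with $k\ge0$ symmetric, so (a) and (b) hold. On the range of $\Pi_j-\Pi_{j-1}$, $1\le j\le J$, the operator $\mathcal L$ is multiplication by a number of order $2^{jd/2}$. This gives (8), and Lemma 11 follows by a union bound over the finest cubes.

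The functions $\hat f,\zeta,m_\pm$ are constant on these cubes, so (10) and (11) hold with $\delta'=0$. In Part 1, take for $\phi$ the indicator of a dyadic cube that contains $x$, lies in $B(x,\ell/2)$ and has side of order $\ell$. In Part 2, replace $B(x,\varepsilon)$ by the finest cube containing $x$. The rest is unchanged. ■

### 5.4 Proof of Corollary 6

The exceptional event has probability smaller than every power of $n$, so we may ignore it.

*Case 1.* Assume $L\geq1$. Given $x$ with $a=|2\eta(x)-1|>0$, take $\ell=(a/(4L))^{1/\beta}$. On $B(x,\ell)$ we have $c_0a\le f^*(x)w\le3C_0a$. Apply Theorem 2 with $t=c_0a$, $\Lambda=3C_0/c_0$ and $N$ empty. The point $x$ is correctly classified unless $a\le a_n:=C\alpha^{2\beta/(2\beta+d)}$. So the excess risk is at most $c_1a_n^{q+1}$.

*Case 2.* Take $t=t_0$, $\Lambda=C_0/t_0$ and $\ell^d=T\alpha^2/t_0^2$. Let $N_x=\{y\in B(x,\ell):f^*(y)\ne f^*(x)\}$. The Besov assumption gives $\int|N_x|dx\le C\ell^{d+2s}$. By Theorem 2, an error at $x$ requires $|N_x|>\ell^d/T^2$. By Markov's inequality, such points have measure at most $C\ell^{2s}$.

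*Case 3.* Take $f=\psi_h*f^*$ in (5). Since $f^*$ takes the values $\pm1$, we have $\|f^*(\cdot+z)-f^*\|_1\le L^2|z|^{2s}$. Hence $R_l(Sf,f^*)\le Ch^{2s}$. Also $\|\Delta_jf^*\|_2^2\le C2^{-2js}$ and $2s<r$, so $\|f\|_{\mathcal L}^2\le Ch^{2s-r}$. As $\alpha=h^r$, the bound is $Ch^{2s}$.

In the dyadic version take $f=\Pi_jf^*$ with $2^{-j}\asymp h$. The same two estimates follow from $\|f^*-\Pi_if^*\|_2^2=\|f^*-\Pi_if^*\|_1\le C2^{-2is}$.

*Lower bounds.* We use Assouad's standard argument, as in Audibert and Tsybakov (2007). Take a uniform marginal, fix $|w|\le1/2$, and give $w$ independent uniform signs on disjoint cubes $Q$ with $n\int_Qw^2\le C$. Changing one sign has bounded Kullback divergence. So every classifier has average excess risk at least $c\sum_Q\int_Q|w|$. Below, $1/\ell$ is an integer and $w\geq0$ outside the cubes.

In case 1, take $\ell\asymp n^{-1/(2\beta+d)}$, and tile a slab of width $\asymp\ell^{\beta q}$ by cubes of side $\ell$. Let $Z$ be the union of their boundaries and $|w|=c\operatorname{dist}(\cdot,Z)^\beta$. Since $\beta q\le1$, for $\rho\le1$,
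$$|\{\operatorname{dist}(\cdot,Z)\le\rho\}|\le C\ell^{\beta q}\min(1,\rho/\ell)+2\rho\le C\rho^{\beta q}.$$
So the margin assumption holds, and the lower bound is $c\ell^{\beta(q+1)}$.

In cases 2 and 3, take $|w|=1/2$ and $\lfloor\ell^{2s-d}\rfloor$ cubes of side $\ell\asymp n^{-1/d}$. Then
$$\|f^*(\cdot+z)-f^*\|_2^2\le C\ell^{2s-1}\min(|z|,\ell)\le C|z|^{2s},$$
and the lower bound is $c\ell^{2s}$. ■

### 5.5 Proof of Theorem 9

Write $K=K_r$, so that $\int K=1$ and $\|K\|_1\le C$. The Fourier series shows that there is $b=b(r,d)\in(0,1/2)$ such that, for $n$ large:

- if $r<d/2$, then $\|K\|_2\ge n^b$ and $\|K\|_\infty^2\le C\varepsilon^{-d}\|K\|_2^2\le n\|K\|_2^2$;
- if $r>d/2$, then $K(0)\le n^{1/2-b}$.

Fix $\kappa>0$ with $\kappa<b/2$ and $2\kappa r/d<b/4$. Suppose the SVM is $\kappa$-adaptive. Put
$$\nu=\frac1n\sum_iY_i\delta_{X_i},\qquad\nu'=\frac1n\sum_ia_iY_i\delta_{X_i},\qquad F=K*\nu'=2\alpha\hat f.$$

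We need one estimate. If $P\in\mathcal U$ has constant $w$ and $\|\phi\|_\infty^2\le n\|\phi\|_2^2$, then
$$\mathbb P\big(\|\phi*\nu\|_1\ge c\|\phi\|_2/\sqrt n\big)\ge c.\tag{21}$$
Indeed, the law of $Z=\phi*\nu(x)$ does not depend on $x$. We have $\mathbb EZ^2\ge\|\phi\|_2^2/n$, and expanding the fourth moment gives $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. So $\mathbb E\|\phi*\nu\|_1=\mathbb E|Z|\ge c(\mathbb EZ^2)^{1/2}$, while $\mathbb E\|\phi*\nu\|_1^2\le\mathbb EZ^2$. The Paley–Zygmund inequality gives (21).

*Step 1: $r<d/2$ is impossible.* Take $w\equiv t=2^{d/2}n^{(\kappa-1)/2}$. With probability tending to one, $\hat f>0$ everywhere and $\nu(\mathbb T)\le2t$. Then $a_i=1$ whenever $Y_i=-1$, so $\nu-\nu'$ is a nonnegative measure. Moreover
$$\|F\|_1+(\nu-\nu')(\mathbb T)=\nu(\mathbb T)\le2t.\tag{22}$$
Hence $\|K*\nu\|_1\le Ct$. If $r<d/2$, this contradicts (21) with $\phi=K$. From now on $r>d/2$.

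*Step 2: $\alpha$ cannot be small.* Keep the same distribution. Let $\rho=n^{-2\kappa/d}$ and $\phi=S\psi_\rho$, so that $\|\phi\|_2\asymp n^\kappa$. By (21) and (22), $\|\phi*\nu'\|_1\ge n^{-1/2}$ with probability at least $c$. Now $\phi*\nu'=(\mathcal L\psi_\rho)*F$ and $\|\mathcal L\psi_\rho\|_1\le C\rho^{-r}$. So, with probability at least $c$,
$$\|F\|_1\ge cn^{-1/2-2\kappa r/d}.$$

For an upper bound, let $Q_n=n^{-1}\sum_{Y_i=-1}\delta_{X_i}$, whose mean is $\frac{1-t}2dx$. The norm $D$ of $Q_n-\mathbb EQ_n$ as a functional on $\mathcal H_K$ satisfies $\mathbb ED^2\le K(0)/n\le n^{-1/2-b}$. Comparing with $f=0$ in (1) gives $\int\hat f\,dQ_n+\alpha\|\hat f\|_K^2\le1$. Thus
$$\frac{1-t}2\int\hat f\le1-\alpha\|\hat f\|_K^2+D\|\hat f\|_K\le1+\frac{D^2}{4\alpha}.$$
When $\hat f>0$, this says that $\|F\|_1\le C(\alpha+D^2)$. The two bounds force
$$\alpha\ge n^{-1/2-b/4}\quad\text{for $n$ large.}\tag{23}$$

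*Step 3: such an $\alpha$ is too large.* Take $w\equiv1/2$. Fix $x$ and reverse the labels in $B(x,\ell)$, where $n\ell^d=4n^\kappa$. This changes $k$ labels, with $\mathbb Ek\le Cn^\kappa$, and produces a sample from another distribution in $\mathcal U$. Let $\hat f'$ be the new SVM.

As in Bousquet and Elisseeff (2002), strong convexity gives $\alpha\|\hat f-\hat f'\|_K^2\le(k/n)\|\hat f-\hat f'\|_\infty$. Hence
$$\|\hat f-\hat f'\|_\infty\le kK(0)/(n\alpha).$$
By $\kappa$-adaptivity, $\hat f(x)>0>\hat f'(x)$ with probability tending to one, uniformly in $x$. With (23), both $\hat f(x)$ and $F(x)$ tend to zero in probability, uniformly in $x$. By Fubini's theorem, in probability,
$$\int\min(|\hat f|,1)\to0,\qquad\int\min(|F|,1)\to0.$$

Since $\|\hat f\|_K\le\alpha^{-1/2}$, symmetrization and contraction give
$$\mathbb E\,\frac1n\sum_i\min(|\hat f(X_i)|,1)\le\mathbb E\int\min(|\hat f|,1)+C\sqrt{\frac{K(0)}{n\alpha}}\to0.$$
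So $a_i=1$ for all but a vanishing fraction of the indices. Therefore $\int F=\nu'(\mathbb T)\to1/2$ in probability.

On the other hand, $\|F\|_2^2\le\|F\|_K^2\le n^{-2}\sum_{i,j}|K(X_i-X_j)|$, which has bounded expectation. Hence
$$\|F\|_1\le\int\min(|F|,1)+\|F\|_2\,|\{|F|>1\}|^{1/2}\to0$$
in probability. This is a contradiction. ■

### 5.6 Proof of Theorem 10

Let $\beta=(\beta_1+\beta_2)/2$, and take $\ell\asymp n^{-1/(2\beta+d)}$ with $1/\ell$ an integer. Put $t=c_2(n\ell^d)^{-1/2}$ and $a=c_3\ell^{\beta_1}$, with small constants $c_2,c_3$. Then $t/a\to0$. Also $t$ and $a$ exceed $n^{-\beta_2/(2\beta_2+d)}$ and $n^{-\beta_1/(2\beta_1+d)}$, respectively, by positive powers of $n$. It is enough to show that the worst risk is at least $ct$ on $\mathcal U_{\beta_2}$ or at least $ca$ on $\mathcal U_{\beta_1}$.

Let $(\phi_j)$ be the partition of unity by tensor products of hat functions on the grid of mesh $\ell$. We compare two experiments with uniform marginal.

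- In the first, $w\equiv-t$. This distribution is in $\mathcal U_{\beta_2}$.
- In the second, $w=a\sum_j\sigma_j\phi_j$, with independent signs and $\mathbb P(\sigma_j=1)=3/4$. These distributions are in $\mathcal U_{\beta_1}$ for $c_3$ small.

Condition on the design and on the test point $x$, whose joint law is the same in both experiments. By Bernstein's inequality, $\max_j\sum_i\phi_j(X_i)\le2n\ell^d$ with probability tending to one. We restrict to this event.

If all the weights vanish, the rule errs in the first experiment. Otherwise normalize them so that $\sum_iW_i^2=1$, and put $\Sigma=\sum_iW_i$.

In the first experiment, $Z=\hat f(x)+t\Sigma$ is centered, with $3/4\le\mathbb EZ^2\le1$ and $\mathbb EZ^4\le C$. So $\mathbb EZ_+=\mathbb E|Z|/2\ge c$, and $\mathbb P(Z>c_4)\ge c_4$ for an absolute constant $c_4>0$. If $t\Sigma\le c_4$, the rule therefore errs with probability at least $c_4$, at cost $t$.

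Suppose instead that $t\Sigma>c_4$, and consider the second experiment. There $\hat f(x)$ has mean $a\Sigma/2$. By the Cauchy–Schwarz inequality, its variance is at most
$$1+a^2\sum_j\Big(\sum_iW_i\phi_j(X_i)\Big)^2\le1+2a^2n\ell^d.$$
For $c_2$ small and $n$ large, Chebyshev's inequality gives
$$\mathbb P(\hat f(x)<0)\le\frac{4(t^2/a^2+2c_2^2)}{c_4^2}\le\frac{4^{-d}}2.$$
At most $2^d$ of the $\phi_j$ are nonzero at $x$, so $w(x)=-a$ with probability at least $\pi_d:=4^{-2^d}$. Decreasing $c_2$ further makes the middle term above at most $\pi_d/2$ for $n$ large. The rule then errs with probability at least $\pi_d/2$, at cost $a$.

Thus, for each design in the event and each $x$, the conditional risk is at least $ct$ in the first experiment or at least $ca$ in the second. One of these alternatives has probability at least $1/3$, which proves the theorem. ■
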